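\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{On the Rigidity of Metrics Matched to the\\ Binary Asymmetric Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary asymmetric channel with crossover probabilities $0<q<p$, $p+q<1$, has a matched metric at every block length $n$. We ask how freely it can be chosen when likelihood ties may be broken. Leaving aside pairs of words that are nearly equal or nearly complementary, all matched metrics order pairs as one explicit metric does, up to an additive error $O(\log n)$. The worst error stays bounded if and only if $\log\frac{1-p}{q}/\log\frac{1-q}{p}$ is a Brjuno number. It is then shown that the optimal distortion of a matched metric relative to the Hamming metric is linear in $n$, and it is determined up to an additive constant. Finally, under an explicit inequality on $p$ and $q$, decoding up to half the minimum distance of any matched metric fails with high probability for all but boundedly many words of any code. When the inequality is strictly reversed, it can succeed at a positive rate.
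\end{abstract}

\section{Introduction}
In \cite{pop} Poplawski proves that the Binary Asymmetric Channel (BAC) has, at every block length $n$, a metric $d$ such that
\begin{equation}\label{match}
Pr(x|y)>Pr(x|z)\ \Rightarrow\ d(x,y)<d(x,z),
\end{equation}
where $x$ is the received word. This is a weak form of a conjecture of Firer and Walker \cite{fw}. Qureshi \cite{qur} proved the original form, with an equivalence in (\ref{match}), and asked for a description of all such metrics, so that a good one could be selected. Cotardo and Ravagnani \cite{cr} also list the description as open. They work with two explicit discrepancy functions, which reproduce the order of the likelihoods but are not metrics. S\'eguin \cite{seg} had shown earlier that no additive metric works at all block lengths.

In the metrics of \cite{pop} and \cite{qur} all nonzero distances are within a factor two of each other. Their distortion relative to the Hamming metric is therefore at least $n/2$, and decoding up to half the minimum distance corrects no error. The construction in \cite{pop} makes two arbitrary choices: it extends a partial order on pairs of words to a linear order, and it assigns numerical values along that order. We determine how much can be gained by choosing better.

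We assume throughout that $p=Pr(1|0)$ and $q=Pr(0|1)$ satisfy $0<q<p$ and $p+q<1$. The case $0<p<q$ follows by exchanging the symbols; the Z-channel is not considered. Put
\begin{equation}\label{gamma}
\gamma=\log\frac{1-p}{q}\Big/\log\frac{1-q}{p}>1 .
\end{equation}
The results concern metrics satisfying (\ref{match}).
\begin{enumerate}
\item Fix $0<\lambda<1$ and take words $x,y$ whose Hamming distance lies in $(1/(\gamma-1),\lambda n]$. We find, up to an additive constant, the weights of the words $z$ for which the comparison of $d(x,y)$ with $d(0^n,z)$ is forced (Theorem \ref{main}). It follows that on such pairs all matched metrics order distances as one explicit metric does, up to an additive error $O(\log n)$. The error is bounded exactly when $\gamma$ is a Brjuno number (Corollary \ref{cor}).
\item The infimum of the distortion relative to the Hamming metric is $(1-1/\gamma)n/\lfloor\gamma/(\gamma-1)\rfloor+O(\log n)$, and we find the second term up to $O(1)$ (Theorem \ref{dist}).
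\item If $2p\gamma(\gamma+1)>(\gamma p+1-q)^2$, then for every matched metric and every code only boundedly many codewords are reliably decoded within half the minimum distance. Under the opposite strict inequality a positive rate is attainable (Theorem \ref{bdd}).
\end{enumerate}

Qureshi, Costa, Rodrigues and Firer \cite{qcrf} showed that maximum likelihood decoding depends on the channel only through $\gamma$, and that it changes at rational values of $\gamma$. The Brjuno condition comes from small divisor problems \cite{brj}, and estimates by a Brjuno sum up to a bounded error are familiar from the work of Yoccoz \cite{yoc}. We use no result of that theory.

Section II proves the main theorem for an arbitrary real $\gamma>1$, without reference to a channel. Section III translates it to the BAC and discusses its hypotheses. Sections IV and V apply it to distortion and to decoding. One auxiliary lemma is proved in the Appendix.

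\section{Comparisons forced on compatible metrics}
Let $\gamma>1$ and $\kappa=1/(\gamma-1)$. We identify words of length $n$ with subsets of $\{1,\ldots,n\}$. A \emph{pair} is a set $e=\{x,y\}$ of two different words. For a function $d$ on pairs we write $d(e)=d(x,y)$ and put $d(x,x)=0$. Let
$$h(e)=|x\triangle y|,\qquad u(e)=|x\cup y|,\qquad i(e)=|x\cap y|,$$
and define
\begin{equation}\label{D}
D=\gamma u-i=\gamma h+(\gamma-1)i=(\gamma-1)u+h .
\end{equation}
For every pair $e=\{x,y\}$ we have $D(e)\le\gamma n$ and
\begin{equation}\label{pivot}
D(e)-(\gamma-1)|x|=\gamma|y\setminus x|+|x\setminus y|\ \in\ [h(e),\gamma h(e)] .
\end{equation}
Write $e\to f$ if the pairs $e,f$ have a common word and $D(e)<D(f)$. A metric $d$ is \emph{compatible} if $e\to f$ implies $d(e)<d(f)$.

Any function $\mu$ on pairs with
\begin{equation}\label{sandwich}
h+\frac{\gamma-1}{\gamma+1}\,i\ \le\ \mu\ \le\ h+\frac{\gamma-1}{\gamma}\,i
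\end{equation}
is a metric. Indeed, for different $x,y,z$ compare, coordinate by coordinate, the upper bound for $\mu(x,z)$ with the lower bound for $\mu(x,y)+\mu(y,z)$. A coordinate in $x\triangle z$ contributes $1$ to the first and at least $1$ to the second. A coordinate in $x\cap z$ contributes $(\gamma-1)/\gamma$ to the first, and either $2$ or $2(\gamma-1)/(\gamma+1)$ to the second, which is more. In particular $D/\gamma$ is a metric, so $D$ is a compatible metric.

Let $a_k/b_k$, $k\ge0$, be the convergents of the continued fraction of $\gamma$, and let $\eta_k=\gamma-a_k/b_k$. If $\gamma$ is rational, then $\eta_k=0$ for the last index $k$, and we put $b_{k+1}=\infty$. We use the standard facts \cite{khi}
$$1=b_0\le b_1<b_2<\cdots,\qquad b_{k+2}\ge2b_k,\qquad \gcd(a_k,b_k)=1,\qquad |\eta_k|\le\frac1{b_kb_{k+1}} .$$
In particular $\sum_k1/b_k<\infty$. For a sign $\sigma\in\{+,-\}$ let $K_\sigma=\{k:\sigma\eta_k\ge0\}$ and
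$$B_\sigma(t)=\frac1{\log\gamma}\sum_{k\in K_\sigma}\frac1{b_k}\int_{[1,t]\cap[b_k,b_{k+1})}\frac{ds}{s}\qquad(t\ge1),$$
where $\log$ is the natural logarithm. Then
\begin{equation}\label{Blog}
0\le B_\sigma(t)-B_\sigma(s)\le\log_\gamma(t/s)\qquad(1\le s\le t).
\end{equation}
Finally let
$$r_\sigma(e)=\frac1\gamma\Big(D(e)+\sigma\big[B_\sigma(u(e))-B_\sigma(h(e))\big]\Big).$$

\begin{theorem}\label{main}
Let $\gamma>1$ and $0<\lambda<1$. There is a constant $C=C(\gamma,\lambda)>0$, and for every $n$ there are compatible metrics $d_+,d_-$, such that the following hold for every pair $e$ and every word $z\ne\emptyset$.
\begin{enumerate}
\item[(a)] If $h(e)\le\lambda n$ and $|z|\ge r_+(e)+C$, then $d(e)<d(\emptyset,z)$ for every compatible metric $d$.
\item[(b)] If $\kappa<h(e)\le\lambda n$ and $|z|\le r_-(e)-C$, then $d(e)>d(\emptyset,z)$ for every compatible metric $d$.
\item[(c)] If $|z|\le r_+(e)-C$, then $d_+(e)>d_+(\emptyset,z)$. If $|z|\ge r_-(e)+C$, then $d_-(e)<d_-(\emptyset,z)$.
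\end{enumerate}
\end{theorem}

\begin{proof}
Implied constants depend only on $\gamma$ and $\lambda$. A \emph{$\sigma$-step} leads from a pair $e$ to a pair $e'$ that has a word in common with $e$ and satisfies $\Delta:=\sigma(D(e')-D(e))>0$. We call $\Delta$ its \emph{cost}. A \emph{$\sigma$-chain} is a sequence of consecutive $\sigma$-steps, possibly empty, and its cost is the sum of their costs. A compatible metric increases along $+$-chains and decreases along $-$-chains. We first bound the cost of a step from below, which gives (c). Then we build cheap chains, which give (a) and (b).

\emph{Step 1: the cost of increasing $h$.} Consider a $\sigma$-step of cost $\Delta$ from $e$ to $e'$, with common word $x$. Write $h=h(e)$, $h'=h(e')$, and suppose that $h'>h$. We claim that
\begin{equation}\label{step}
h'\le\gamma h+\Delta,\qquad\text{and}\qquad \Delta\ge\frac1{b_k}\Big(1-\frac h{b_{k+1}}\Big)\quad\text{for all }k\in K_\sigma .
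\end{equation}
The first inequality follows from (\ref{pivot}). For the second put $M=u(e)-u(e')$ and $J=i(e)-i(e')$, so that
$$D(e')-D(e)=J-\gamma M=(h'-h)-(\gamma-1)M .$$
If $M\le0$, then $\Delta\ge1$ and we are done. Otherwise $1\le M\le u(e)-|x|\le h$, and for $k\in K_\sigma$
$$\Delta=\sigma(J-a_kM/b_k)-|\eta_k|M .$$
The first term on the right is a multiple of $1/b_k$, and it is positive because $\Delta>0$. Hence $\Delta\ge1/b_k-|\eta_k|h$, which proves (\ref{step}).

Let $g_\sigma(s)=(1-s/b_{k+1})/b_k$ if $s\in[b_k,b_{k+1})$ with $k\in K_\sigma$, and let $g_\sigma(s)=0$ for all other $s\ge1$. Define
$$\Psi_\sigma(t)=\frac1{\log\gamma}\int_1^t\frac{g_\sigma(s)}{s+\kappa}\,ds .$$
This function is nondecreasing. It is $1$-Lipschitz, since $g_\sigma\le1$ and $\log\gamma\ge1-1/\gamma=1/(1+\kappa)$. On $[b_k,b_{k+1})$ with $k\in K_\sigma$ we have
$$0\le\frac1{b_ks}-\frac{g_\sigma(s)}{s+\kappa}\le\frac1{b_kb_{k+1}}+\frac\kappa{s^2},$$
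and therefore $\Psi_\sigma=B_\sigma+O(1)$.

Every $\sigma$-step satisfies
\begin{equation}\label{potential}
\Psi_\sigma(h')-\Psi_\sigma(h)\le\Delta .
\end{equation}
This is clear if $h'\le h$. If $h'>h$, then (\ref{step}) gives $g_\sigma(s)\le\min(\Delta,1)$ for all $s\ge h$. Since $\gamma h+1+\kappa=\gamma(h+\kappa)$, we get $\Psi_\sigma(\gamma h+1)-\Psi_\sigma(h)\le\min(\Delta,1)$. Also $h'\le\gamma h+1+\max(\Delta-1,0)$, so (\ref{potential}) follows from the Lipschitz property.

\emph{Step 2: proof of (c).} Let $\phi_\sigma(t)=\gamma t-\sigma\Psi_\sigma(t)$ for $t\ge1$. The difference quotients of $\phi_+$ lie in $[\gamma-1,\gamma]$ and those of $\phi_-$ in $[\gamma,\gamma+1]$. So we can define a function $\mu_\sigma$ on pairs by
\begin{equation}\label{mu}
\phi_\sigma(\mu_\sigma)=D-\sigma\Psi_\sigma(h)=\phi_\sigma(h)+(\gamma-1)i ,
\end{equation}
and it satisfies
\begin{equation}\label{mubounds}
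h+\frac{\gamma-1}{\gamma+1}\,i\le\mu_-\le h+\frac{\gamma-1}{\gamma}\,i\le\mu_+\le u .
\end{equation}
If $e\to f$, there is a $+$-step from $e$ to $f$ and a $-$-step from $f$ to $e$. Applying (\ref{potential}) to these steps gives, for both signs,
\begin{equation}\label{mumono}
e\to f\ \Rightarrow\ \mu_\sigma(e)\le\mu_\sigma(f).
\end{equation}
By (\ref{mubounds}) we have $1\le u/\mu_\sigma\le(\gamma+1)/(\gamma-1)$, so $\Psi_\sigma(\mu_\sigma)=B_\sigma(u)+O(1)$ by (\ref{Blog}). Equation (\ref{mu}) reads $\gamma\mu_\sigma=D+\sigma[\Psi_\sigma(\mu_\sigma)-\Psi_\sigma(h)]$. Hence
\begin{equation}\label{mur}
\mu_\sigma=r_\sigma+O(1).
\end{equation}
Now define $d_\sigma=n+1+\mu_\sigma+D/(\gamma n)$ on pairs. Its values lie in $[n+1,2n+2]$, so it is a metric; this is the squeezing device of \cite{fw}. It is compatible by (\ref{mumono}). Since $\mu_\sigma(\emptyset,z)=|z|$, we have
$$d_\sigma(e)-d_\sigma(\emptyset,z)=r_\sigma(e)-|z|+O(1),$$
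which proves (c).

\emph{Step 3: a cheap chain.} Fix $\sigma$ and a pair $e$, with $h(e)>\kappa$ if $\sigma=-$. We construct a $\sigma$-chain from $e$ to a pair $e^*$ with $i(e^*)\le\gamma+2$, of cost at most
\begin{equation}\label{cost}
B_\sigma(u(e))-B_\sigma(h(e))+O(1).
\end{equation}

For an integer $M\ge1$ let $J(M)$ be the integer for which $\rho(M):=\sigma(J(M)-\gamma M)$ lies in $(0,1]$. Then $J(M)\ge M$. If $\sigma=+$ or $M>\kappa$, then $J(M)\ge M+1$.

We keep the current pair ordered as $(x,y)$, and write $j=|y\setminus x|$ and $i=|x\cap y|$. The initial order is chosen so that $j\ge1$. If $1\le M\le j$ and $J(M)\le i$, the \emph{move $M$} removes from $y$ exactly $M$ elements of $y\setminus x$ and $J(M)$ elements of $x\cap y$. If $y'$ is the resulting word, the new ordered pair is $(y',x)$. This is a $\sigma$-step of cost $\rho(M)$. It decreases $i$ by $J(M)$, and the new value of $j$ is
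$$j'=|x\setminus y|+J(M).$$
All words that occur are subsets of the union of the initial two, so $j\le u(e)$ throughout.

We make moves as long as $i>\gamma j+1$. Under this condition every $M\in\{1,\ldots,j\}$ is allowed. Put $A=2\gamma\kappa>2$. In the first move take $M=j$; afterwards $j\ge h(e)$. As long as $j<A$, continue to take $M=j$. Each such move increases $j$, so these initial moves cost at most $A+1$ in total.

Every further move has $Ab_k\le j<Ab_{k+1}$ for some $k$, and we say that it belongs to phase $k$. We choose $M\in(j-b_k,j]$ such that
\begin{equation}\label{rho}
\rho(M)\le|\eta_k|j+\begin{cases}1/b_k&\text{if }k\in K_\sigma,\\0&\text{otherwise.}\end{cases}
\end{equation}
To see that this is possible, note that $\rho(M)$ is the least positive value of $\sigma(J-\gamma M)$ over integers $J$. If $k\notin K_\sigma$, take $M$ divisible by $b_k$ and $J=a_kM/b_k$. Then $\sigma(J-\gamma M)=|\eta_k|M>0$. If $k\in K_\sigma$, put $l=\lfloor b_k|\eta_k|j\rfloor+1$. As $\gcd(a_k,b_k)=1$, there are integers $M\in(j-b_k,j]$ and $J$ with $\sigma(b_kJ-a_kM)=l$. Then $\sigma(J-\gamma M)=l/b_k-|\eta_k|M$ is positive and at most $1/b_k+|\eta_k|j$.

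For such a move $j'\ge\gamma M-1\ge\gamma(j-b_k)$, that is,
$$j'-\tfrac12Ab_k\ge\gamma\big(j-\tfrac12Ab_k\big),\qquad\text{where }\ j-\tfrac12Ab_k\ge\tfrac12j .$$
So $j$ keeps increasing. If the moves of phase $k$ are made at the values $j_1<\cdots<j_m$, then $j_t\le2\gamma^{t-m}j_m$ for all $t$. Consequently
$$|\eta_k|\sum_tj_t\le|\eta_k|Aj_m\le\frac{A^2}{b_k},\qquad m\le1+\log_\gamma\frac{2j_m}{j_1} .$$
The interval $[j_1,j_m/A]$, which may be empty, is contained in $[h(e),u(e)]\cap[b_k,b_{k+1})$. Therefore
$$m\le1+\log_\gamma(2A)+\frac1{\log\gamma}\int_{[h(e),u(e)]\cap[b_k,b_{k+1})}\frac{ds}s .$$
Summing (\ref{rho}) over all phases and using $\sum_k1/b_k<\infty$ gives the bound (\ref{cost}).

Since $i$ decreases, we eventually have $i\le\gamma j+1$. If at this point $i>\gamma+2$, make one last move with $M=\lfloor(i-1)/\gamma\rfloor$. It is allowed, because $1\le M\le j$ and $J(M)\le\gamma M+1\le i$. It costs at most $1$ and leaves an intersection of size at most $i-\gamma M+1<\gamma+2$. This completes the construction.

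\emph{Step 4: proof of (a) and (b).} We may assume that $n$ is large, since for bounded $n$ a large $C$ makes both statements void. Take $\sigma=+$ for (a) and $\sigma=-$ for (b), and let $e^*$ be as in Step 3. By (\ref{D}) we have $D(e)\le\gamma n-(1-\lambda)n$, and the cost (\ref{cost}) is $O(\log n)$. Thus $D(e^*)\le\theta\gamma n$ with $\theta=1-(1-\lambda)/(2\gamma)$. Let $C_1$ be the constant of Lemma \ref{last} in the Appendix for this $\theta$.

Suppose first that $D(e^*)<C_1$. If $\sigma=-$, then $r_-(e)\le O(1)$ by (\ref{cost}), and (b) is void for large $C$. If $\sigma=+$, then both words of $e^*$ have bounded weight. Replace one of them by a word of weight $\lceil C_1\rceil$ disjoint from the other. This is a $+$-step of bounded cost. So we may assume in both cases that $C_1\le D(e^*)\le\theta\gamma n$.

Lemma \ref{last} now continues the chain, at bounded cost, to a pair $\{\emptyset,v\}$. The total cost is $\sigma(\gamma|v|-D(e))$, so (\ref{cost}) gives $\sigma(|v|-r_\sigma(e))<C$ if $C$ is large enough. If $\sigma(|z|-r_\sigma(e))\ge C$, one more $\sigma$-step leads from $\{\emptyset,v\}$ to $\{\emptyset,z\}$. This proves (a) and (b).
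\end{proof}

\begin{remark}
Apart from reflexivity, $\to$ is the relation $R$ of \cite{pop} for the BAC, and $+$-chains describe its transitive closure $\overline R$. Theorem \ref{main} thus measures how much is left to decide when $\overline R$ is extended to a linear order.
\end{remark}

\section{Information-theoretic context}
\begin{definition}
A metric on $\{0,1\}^n$ is \emph{matched} to the BAC if (\ref{match}) holds for all words $x,y,z$. It is \emph{strongly matched} if the converse implication holds as well.
\end{definition}

The first notion is the one delivered by the theorems of \cite{pop}. It says that in every code each nearest codeword is a most likely one. The second is the notion of \cite{fw,qur}.

Let $\gamma$ be given by (\ref{gamma}). Both logarithms there are positive, and $\gamma>1$ because $p(1-p)-q(1-q)=(p-q)(1-p-q)>0$. Multiplying over the coordinates gives
$$\log\frac{Pr(x|x)}{Pr(x|y)}=\big(\gamma|y\setminus x|+|x\setminus y|\big)\log\frac{1-q}p .$$
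Comparison with (\ref{pivot}) shows that the matched metrics are exactly the compatible metrics of Section II, and that $D$ is strongly matched. This identity and its symmetrization are in \cite{cr}: after the symbols are exchanged, the symmetric discrepancy of two different words defined there is $D-(\gamma-1)n$.

Recall that $\gamma$ is a \emph{Brjuno number} if it is irrational and $\sum_k(\log b_{k+1})/b_k<\infty$. Almost all real numbers have this property, but not all irrational ones do. From now on let
$$h_0=\lfloor\kappa\rfloor+1=\lfloor\gamma/(\gamma-1)\rfloor .$$

\begin{corollary}\label{cor}
Let $0<\lambda<1$. There is a constant $C'$ such that the following hold for all large $n$.
\begin{enumerate}
\item[(a)] If $h(e)\le\lambda n$, $\kappa<h(f)\le\lambda n$ and $D(f)-D(e)\ge B_+(n)+B_-(n)+C'$, then $d(e)<d(f)$ for every matched metric $d$.
\item[(b)] There are a matched metric $d$ and pairs $e,f$ with $h(e),h(f)\in(\kappa,\lambda n]$ such that $d(e)>d(f)$, although $D(f)-D(e)\ge\max(B_+(n),B_-(n))-C'$.
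\end{enumerate}
Consequently, among pairs with Hamming distance in $(\kappa,\lambda n]$, the largest difference of values of $D$ that a matched metric can reverse is $O(\log n)$. It has order $\log n$ if $\gamma$ is rational, and it is bounded in $n$ if and only if $\gamma$ is a Brjuno number.
\end{corollary}

\begin{proof}
If $C'\ge\gamma(2C+1)$, the hypothesis of (a) gives $r_+(e)+2C+1\le r_-(f)\le n$. So there is a word $z$ with $r_+(e)+C\le|z|\le r_-(f)-C$, and Theorem \ref{main} gives $d(e)<d(\emptyset,z)<d(f)$.

For (b) take a pair $e_0$ with $h(e_0)=h_0$ and $u(e_0)=\lfloor\lambda n/2\rfloor$. By (\ref{Blog}),
$$\gamma r_\sigma(e_0)=D(e_0)+\sigma B_\sigma(n)+O(1).$$
Take words $z_+$ and $z_-$ of weights $\lfloor r_+(e_0)-C\rfloor$ and $\lceil r_-(e_0)+C\rceil$. For large $n$ both weights lie in $(\kappa,\lambda n]$. By Theorem \ref{main}(c), the choice $d=d_+$, $e=e_0$, $f=\{\emptyset,z_+\}$ reverses a difference $B_+(n)+O(1)$. The choice $d=d_-$, $e=\{\emptyset,z_-\}$, $f=e_0$ reverses a difference $B_-(n)+O(1)$.

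If $\gamma=a/b$ in lowest terms, then $B_\pm(n)=b^{-1}\log_\gamma n+O(1)$. If $\gamma$ is irrational, then $B_+(n)+B_-(n)$ increases to $\sum_kb_k^{-1}\log_\gamma(b_{k+1}/b_k)$. Since $\sum_k(\log b_k)/b_k$ always converges, this limit is finite exactly for Brjuno numbers.
\end{proof}

Both restrictions on $h(e)$ in Theorem \ref{main}(b) are needed. Call a pair \emph{short} if $h\le\kappa$, and \emph{long} otherwise. If $e\to f$ and $f$ is short, then (\ref{pivot}) gives $h(e)<\gamma h(f)\le h(f)+1$. Thus
\begin{equation}\label{short}
e\to f\ \text{ and }\ h(f)\le\kappa\quad\Rightarrow\quad h(e)\le h(f).
\end{equation}
So $\min(h,h_0)+\varepsilon D$ is a matched metric for every $\varepsilon>0$. For small $\varepsilon$ it puts all short pairs below all long ones, whatever their values of $D$.

Nor can we take $\lambda=1$. Let $f$ consist of a word of weight $\lfloor n/2\rfloor$ and its complement, so that $r_-(f)=n$. Let $e=\{\emptyset,z\}$, where $n-|z|$ is any fixed integer. Along a $+$-chain starting at $e$, the quantity $\gamma n-D=\gamma(n-u)+i$ is bounded and strictly decreasing. Hence the chain has $O(1)$ steps, and the two words of each of its pairs are complementary in all but $O(1)$ coordinates. All its words therefore have weight $O(1)$ or $n-O(1)$, and for large $n$ it cannot reach $f$. Now take $2+D/(2\gamma n)$ and add $1$ on $e$ and on all pairs reachable from $e$. This is a matched metric with $d(f)<d(e)$.

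\section{Matched metrics are far from the Hamming metric}
The \emph{distortion} of a metric $d$ relative to the Hamming metric is
$$\operatorname{dist}(d)=\max_e\frac{d(e)}{h(e)}\cdot\max_e\frac{h(e)}{d(e)} .$$
It equals $1$ for the additive metrics on $\{0,1\}^n$, and $n$ for the discrete metric.

\begin{theorem}\label{dist}
For a fixed BAC with $0<q<p$ and $p+q<1$, the infimum of $\operatorname{dist}(d)$ over all matched metrics is
$$\frac{(\gamma-1)n-B_-(n)}{\gamma h_0}+O(1).$$
\end{theorem}

\begin{proof}
We may assume that $n$ is large. Let $f_0$ be a pair with $u(f_0)=n$ and $h(f_0)=h_0$. The expression in the statement is $r_-(f_0)/h_0+O(1)$.

Let $d$ be matched, and take $z$ of weight $\lfloor r_-(f_0)-C\rfloor$. By Theorem \ref{main}(b) with $\lambda=1/2$,
$$\operatorname{dist}(d)\ge\frac{d(f_0)}{h_0}\cdot\frac{|z|}{d(\emptyset,z)}>\frac{|z|}{h_0}.$$
This is the lower bound.

For the upper bound let $\mu=\mu_-$, which is a metric by (\ref{mubounds}) and (\ref{sandwich}). Put $N=\mu(f_0)$. By (\ref{mur}) we have $N=r_-(f_0)+O(1)$, so $N\ge2h_0$. Define
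$$d_0(e)=\begin{cases}h(e)&\text{if $e$ is short},\\ h_0\max\big(1,\mu(e)/N\big)&\text{if $e$ is long}.\end{cases}$$
We will use (\ref{mu}) in the form
\begin{equation}\label{muform}
\mu=\phi_-^{-1}\big((\gamma-1)u+h+\Psi_-(h)\big),
\end{equation}
where $\phi_-^{-1}$ is increasing and $1/\gamma$-Lipschitz. For a long pair $e$, comparison with $f_0$ in (\ref{muform}) gives
$$\mu(e)\le N+2(h(e)-h_0)\le Nh(e)/h_0 .$$
Together with $\mu\ge h$ this shows that, on all pairs,
\begin{equation}\label{d0}
\max\Big(\min(h,h_0),\ \frac{h_0}Nh\Big)\le d_0\le h .
\end{equation}

We check that $d_0(x,z)\le d_0(x,y)+d_0(y,z)$ for different $x,y,z$. If $d_0(x,z)=\min(h(x,z),h_0)$, this follows from (\ref{d0}), since $\min(h,h_0)$ is a metric. Otherwise $d_0(x,z)=h_0\mu(x,z)/N$, and there are three cases.
\begin{enumerate}
\item If $\{x,y\}$ and $\{y,z\}$ are long, use the triangle inequality for $\mu$.
\item If both are short, use $d_0(x,z)\le h(x,z)\le h(x,y)+h(y,z)$.
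\item Suppose that one of them, say $\{x,y\}$, is short and the other is long. Passing from $\{y,z\}$ to $\{x,z\}$ changes each of $u$ and $h$ by at most $h(x,y)$. By (\ref{muform}), $\mu(x,z)\le\mu(y,z)+2h(x,y)$. Multiply by $h_0/N\le1/2$.
\end{enumerate}
So $d_0$ is a metric, and $\operatorname{dist}(d_0)\le N/h_0$ by (\ref{d0}).

Let $e\to f$. If $f$ is short, then $d_0(e)\le d_0(f)$ by (\ref{short}). If only $e$ is short, then $d_0(e)<h_0\le d_0(f)$. If both are long, then $d_0(e)\le d_0(f)$ by (\ref{mumono}). Hence $d_0+\varepsilon D$ is matched for every $\varepsilon>0$. Letting $\varepsilon\to0$ gives the upper bound.
\end{proof}

\begin{remark}
The relation between the two notions of matching, discussed in \cite{pop}, is visible in the leading constant. Let $\gamma=2$. For matched metrics Theorem \ref{dist} gives $(n-\log_2n)/4+O(1)$. Now take $v\subset x\subset y$ of weights $n-3$, $n-1$, $n$. Then $D(x,y)=D(x,v)=n+1$, so a strongly matched metric has $d(x,y)=d(x,v)$. By Theorem \ref{main}(b), $d(x,v)>d(\emptyset,z)$ for a word $z$ of weight $n/2-O(\log n)$. As $h(x,y)=1$, the distortion is at least $n/2-O(\log n)$, while $\operatorname{dist}(D)=(n+1)/2$. So for $\gamma=2$ the freedom to break ties asymptotically halves the optimal distortion.
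\end{remark}

\section{Decoding up to half the minimum distance has a threshold}
Let $\mathcal C$ be a code with at least two words, and let $d(\mathcal C)$ be its minimum distance in a matched metric $d$. If $c\in\mathcal C$ and $d(x,c)<d(\mathcal C)/2$, the triangle inequality certifies that $c$ is a most likely codeword for $x$. When $c$ is sent, this happens with probability
$$P_d(c)=\sum_{x:\ d(x,c)<d(\mathcal C)/2}Pr(x|c).$$

\begin{theorem}\label{bdd}
Fix a BAC with $0<q<p$ and $p+q<1$, and let
$$\tau=2\gamma p-\frac{(\gamma p+1-q)^2}{\gamma+1}.$$
\begin{enumerate}
\item[(a)] If $\tau>0$, there are constants $Q$ and $\alpha>0$ such that, for every $n$, every matched metric $d$ and every code, at most $Q$ codewords have $P_d(c)>e^{-\alpha n}$.
\item[(b)] If $\tau<0$, there is $\alpha>0$ such that for all large $n$ some code with at least $e^{\alpha n}$ words has $P_D(c)\ge1-e^{-\alpha n}$ for all its words.
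\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varepsilon>0$ be small in terms of $p,q$, and let $n$ be large in terms of $p,q,\varepsilon$. In (a) the remaining values of $n$ are covered by enlarging $Q$. For $0\le w\le1$ put
$$\nu(w)=\gamma\big(w+(1-w)p\big)-w(1-q),\qquad \pi(w)=2\gamma w-(\gamma+1)w^2\le\frac{\gamma^2}{\gamma+1} .$$
With $w_*=(\gamma p+1-q)/(\gamma+1)\in(0,1)$ we have
\begin{equation}\label{square}
2\nu(w)-\pi(w)=(\gamma+1)(w-w_*)^2+\tau .
\end{equation}
If $c$ is sent and $x$ is received, then $\gamma|x\cup c|-|x\cap c|$ is a sum of $n$ independent variables with values in $[0,\gamma]$, and its mean is $n\nu(|c|/n)$. Call $x$ \emph{typical for $c$} if this sum is within $\varepsilon n$ of its mean and $(q-\varepsilon)n\le|x\triangle c|\le(p+\varepsilon)n$. By Hoeffding's inequality \cite{hoe}, $x$ fails to be typical with probability at most $4e^{-2\varepsilon^2n/\gamma^2}\le e^{-\alpha n}$, where $\alpha=\varepsilon^2/\gamma^2$.

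(a) Suppose that more than $\lceil1/\varepsilon\rceil^2$ codewords have $P_d(c)>e^{-\alpha n}$. Then $t>1/\varepsilon$ of them have weights in one interval $[wn,(w+\varepsilon)n]$ with $0\le w\le1$. We use Plotkin's averaging argument. By the Cauchy--Schwarz inequality, the sum of $|c\cap c'|$ over all $t^2$ ordered choices of $c,c'$ among these words is at least $t^2w^2n$. The terms with $c=c'$ contribute at most $tn$. So there are $c\ne c'$ with $|c\cap c'|\ge(w^2-\varepsilon)n$, and for them
$$D(c,c')\le(\pi(w)+O(\varepsilon))n,\qquad h(c,c')\le(\tfrac12+4\varepsilon)n .$$
Fix $\lambda<1$, depending only on $p,q$, larger than $p$ and $\gamma/(\gamma+1)$. Let
$$m=\Big\lceil\frac{D(c,c')+\varepsilon n}{2\gamma}\Big\rceil .$$
Then $h(c,c')\le\lambda n$ and $\kappa<2m\le\lambda n$. Take disjoint words $z_1,z_2$ of weight $m$. We have $D(z_1,z_2)=2\gamma m\ge D(c,c')+\varepsilon n$, so Corollary \ref{cor}(a) gives $d(c,c')<d(z_1,z_2)$.

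Let $x$ be typical for $c$. Then $\kappa<h(x,c)\le\lambda n$, and by (\ref{square}), for $l=1,2$,
$$D(x,c)-D(\emptyset,z_l)\ge\big(\nu(w)-\tfrac12\pi(w)-O(\varepsilon)\big)n\ge\tau n/4 .$$
So Corollary \ref{cor}(a) also gives $d(\emptyset,z_l)<d(x,c)$. Altogether
$$d(\mathcal C)\le d(c,c')<d(z_1,z_2)\le d(z_1,\emptyset)+d(\emptyset,z_2)<2d(x,c).$$
No typical $x$ contributes to $P_d(c)$. Hence $P_d(c)\le e^{-\alpha n}$, a contradiction.

(b) Consider the words of weight $\lfloor w_*n\rfloor$. By Hoeffding's inequality for sampling without replacement \cite{hoe}, a proportion at most $e^{-2\varepsilon^2n}$ of them meet a given one in more than $(w_*^2+\varepsilon)n$ coordinates. Gilbert's greedy selection therefore gives a code $\mathcal C$ of at least $e^{2\varepsilon^2n}\ge e^{\alpha n}$ such words, with pairwise intersections at most $(w_*^2+\varepsilon)n$. Thus $D(\mathcal C)\ge(\pi(w_*)-O(\varepsilon))n$. If $x$ is typical for $c\in\mathcal C$, then $D(x,c)\le(\nu(w_*)+O(\varepsilon))n$. By (\ref{square}) and $\tau<0$, this is less than $D(\mathcal C)/2$.
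\end{proof}

\begin{remark}
Theorem \ref{bdd} holds for both notions of matching, because $D$ is strongly matched. The case $\tau=0$ is not decided here. Reducing the noise can move a channel from case (b) to case (a): for $p=0.1$ we have $\tau\approx-0.08$ at $q=0.01$ and $\tau\approx0.17$ at $q=0.001$. For any fixed $p$, letting $q\to0$ gives $\gamma\to\infty$ and $\tau/\gamma\to2p-p^2>0$. So case (a) includes channels with capacity arbitrarily close to one bit. On these channels nearest neighbour decoding with a matched metric is still optimal, but half the minimum distance certifies it reliably for only boundedly many codewords.
\end{remark}

\appendices
\section{The end of the chain}
We use the terminology of the proof of Theorem \ref{main}.

\begin{lemma}\label{last}
Let $0<\theta<1$. There is $C_1=C_1(\gamma,\theta)$ such that, for either sign $\sigma$, every pair $e$ with $i(e)\le\gamma+2$ and $C_1\le D(e)\le\theta\gamma n$ is joined to some pair $\{\emptyset,v\}$ by a $\sigma$-chain of cost at most $C_1$.
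\end{lemma}

\begin{proof}
We begin with an observation. Let $x$ be a word of weight $m$, and let $m',L$ be integers with
\begin{equation}\label{cond}
1\le m,m'\le L<m+m'\le n,\qquad L>\gamma+1 .
\end{equation}
Then there is a word $y\ne x$ of weight $m'$ with
\begin{equation}\label{near}
0<\sigma\big(\gamma L-D(x,y)\big)\le\gamma+1 .
\end{equation}
Indeed, $t=|x\cap y|$ can be any integer from $0$ to $\min(m,m')$, and
$$\gamma|x\cup y|-|x\cap y|=\gamma(m+m')-(\gamma+1)t .$$
This progression starts above $\gamma L$ and ends at $\gamma\max(m,m')-\min(m,m')<\gamma L$. So it has a term on each side of $\gamma L$ within distance $\gamma+1$. Neither comes from $y=x$, which gives the value $(\gamma-1)m<\gamma L-\gamma-1$.

Put $T=2\lceil2/(1-\theta)\rceil+1$ and $S=2T+1$. Let $L_0=\lceil D(e)/\gamma\rceil$ if $\sigma=+$, and $L_0=\lfloor D(e)/\gamma\rfloor$ if $\sigma=-$. Define
$$L_l=L_0+2\sigma l\quad(1\le l\le T),\qquad L'=L_0-S,\qquad L''=L_0+S,\qquad G=n-2S-L'' .$$
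Thus $L'<L_l<L''$ for all $l$. Let $x_0$ be a word of $e$ of least weight. Then $|x_0|\le(u(e)+i(e))/2\le L_0/2+\gamma+2$. We take $C_1\ge\gamma S$ large, which also forces $n$ to be large, so that
$$L'>\gamma+1,\qquad |x_0|\le L',\qquad G\ge(1-\theta)n/2 .$$
If $x_0=\emptyset$, there is nothing to prove. Otherwise we obtain $x_l$ from $x_{l-1}$ by the observation with $L=L_l$. By (\ref{near}), $D(x_{l-1},x_l)$ lies strictly between $\gamma L_{l-1}$ and $\gamma L_l$. Hence $e,\{x_0,x_1\},\{x_1,x_2\},\ldots$ is a $\sigma$-chain. It remains to choose the weights.

Let the current word have weight $m\in[1,L']$. If $m>n-L''$, give the next two words the weights
$$m'=n-m-2S,\qquad m''=L''-m'=m-G .$$
We have $G\le m'<L'$ and $2S<m''<L'$, and both $m+m'$ and $m'+m''$ lie in $[L'',n]$. So (\ref{cond}) holds in both steps. Such a round lowers the weight by $G$, and after at most $2/(1-\theta)$ rounds we have $1\le m\le\min(L',n-L'')$.

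Let $l\le T$ be the next index, and give $x_l$ the weight $L_l$. Again (\ref{cond}) holds. Since $D(\emptyset,x_l)=\gamma L_l$, inequality (\ref{near}) says that passing from $\{x_{l-1},x_l\}$ to $\{\emptyset,x_l\}$ is one more $\sigma$-step. The total cost is $|\gamma L_l-D(e)|\le\gamma S\le C_1$.
\end{proof}

\end{document}
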